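# Gaussian model selection by the triangle inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main theorem of Birgé and Massart (2001) on penalized projection estimators. It covers every penalty constant $K>1$, countable families of models in a Hilbert space, existence and uniqueness of the estimator, and general loss functions. It also improves the constant in the quadratic risk bound. The method is to compare two projection estimators through a third one, built on the sum of their models. The only deviation inequality required is the Chernoff bound for a $\chi^2$ variable, which we prove.

*Mathematics Subject Classification (2020):* 62G05, 62J05

## 1. Introducing a geometric point of view on penalization

A model can fit the data better than a competitor for two reasons: it captures some signal that the competitor misses, or it captures more noise. The first gain is limited by the bias of the competitor, and a penalty is designed to outweigh the second. Our aim is to show that this remark, once written in terms of lengths rather than squared lengths, proves Theorem 2 of Birgé and Massart (2001).

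### 1.1. A simple case: the mean of a Gaussian vector

Let us begin with a finite-dimensional version of the result of Sect. 3.2.

**Theorem 1.** *Let $\boldsymbol Y\sim\mathcal N(s,\varepsilon^2I_n)$ and let $\hat s_m$, $m\in\mathcal M$, be its orthogonal projections onto finitely many linear subspaces $S_m$ of dimensions $D_m\ge1$. Given $K>1$ and numbers $L_m\ge0$, set $\Sigma=\sum_m e^{-L_mD_m}$ and $\operatorname{pen}(m)=K\varepsilon^2D_m(1+\sqrt{2L_m})^2$. If $\hat m$ minimizes $\|\boldsymbol Y-\hat s_m\|^2+\operatorname{pen}(m)$, then*

$$\Big(\mathbb E\|\hat s_{\hat m}-s\|^2\Big)^{1/2}\le\frac{2K}{K-1}\Big[\min_{m\in\mathcal M}\sqrt{d^2(s,S_m)+\operatorname{pen}(m)}+\varepsilon\sqrt{2\Sigma}\Big].$$

The idea is as follows. Suppose that the criterion prefers $S_k$ to a fixed model $S_m$. Write $S_m+S_k$ as an orthogonal sum $S_m\oplus T$, and let $y$ be the projection of $\boldsymbol Y$ onto it. In $T$, the length of the signal is at most $d(s,S_m)$. Since $\dim T\le D_k$, the length of the noise in $T$ can hardly exceed $\sqrt{\operatorname{pen}(k)/K}$. As $S_k$ has to pay the whole of $\operatorname{pen}(k)$, it can win only if both $\operatorname{pen}(k)$ and $\|\hat s_k-y\|$ are small. One then goes from $\hat s_k$ to $s$ through $y$.

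### 1.2. Some remarks on earlier proofs

Birgé and Massart (2001) start from the inequality

$$\|\hat s_{\hat m}-s\|^2\le\|s_m-s\|^2+2\varepsilon Z(\hat s_{\hat m}-s_m)+\operatorname{pen}(m)-\operatorname{pen}(\hat m),\tag{1.1}$$

where $Z$ is the noise process and $s_m$ is the projection of $s$ onto $S_m$. They bound the cross term by applying Gaussian concentration to a normalized supremum. They then distribute it among the other terms by repeated use of $2ab\le\eta a^2+\eta^{-1}b^2$, and finally tune $\eta$. The same scheme appears in Massart (2007, Chap. 4) and, in a streamlined form for Rademacher errors, in Massart and Rivoirard (2025, Theorem 6).

It is known that calculations on $\chi^2$ and normal variables can replace Gaussian concentration: see Birgé and Massart (2007) and Baraud, Giraud and Huet (2009). The shortest earlier proof that we know, and the closest to ours, is that of Giraud (2021, Theorem 2.2), for the quadratic risk in $\mathbb R^n$. It also bounds a cross term like the one in (1.1). To do so, it splits $S_k+\mathbb Rs$ into the line $\mathbb Rs$ and an orthogonal complement of dimension at most $D_k$. The noise along the line leaves an extra remainder of order $\varepsilon^2$. The original theorem allows no such remainder, since $\Sigma$ may be arbitrarily small and the model $\{0\}$ need carry neither weight nor penalty.

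Our contribution is to split off the whole of $S_m$, and to replace (1.1) by the triangle inequality through $y$. There is then no cross term to control, no parameter to tune and no extra remainder. A single pathwise comparison gives existence and both risk bounds, with or without the model $\{0\}$.

The other ingredients are borrowed. The decomposition $S_m\oplus T$ is that of the classical $F$-test. The space $S_m+S_k$, the weighted union bound, the deduction of existence from a bound on the penalty, and the doubling argument for general losses all occur in Birgé and Massart (2001). Belitser and Nurushev (2019) also compare two models within a larger one, using exponential moments of the projected noise.

### 1.3. An outline of what follows

Section 2 describes the framework and proves the $\chi^2$ bound. Section 3 contains the theorem, its proof and a few comments.

## 2. Projection estimators in a Gaussian framework

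### 2.1. Gaussian linear processes

Let $\mathbb S$ be a linear subspace of a real Hilbert space $\mathbb H$. We observe

$$Y(t)=\langle s,t\rangle+\varepsilon Z(t),\qquad t\in\mathbb S,$$

where $s\in\mathbb H$ is unknown and $\varepsilon>0$ is known. The process $Z$ is centered Gaussian with covariance $\langle t,u\rangle$, and its paths are linear outside a null set, which we discard.

Given a finite-dimensional subspace $S\subset\mathbb S$ with orthonormal basis $(\varphi_j)$ and orthogonal projector $\Pi_S$, set

$$\xi_S=\sum_jZ(\varphi_j)\varphi_j\qquad\text{and}\qquad\hat s_S=\Pi_Ss+\varepsilon\xi_S.$$

Then $\xi_S$ is a standard Gaussian vector in $S$, and $\hat s_S$ is the unique element of $S$ such that $\langle\hat s_S,t\rangle=Y(t)$ for all $t\in S$. It is therefore the *projection estimator* on $S$, that is, the minimizer of $\|t\|^2-2Y(t)$ over $S$. The same characterization shows that

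$$\hat s_S=\Pi_S\hat s_E\ \text{ if }S\subset E,\qquad\hat s_{S\oplus T}=\hat s_S+\hat s_T\ \text{ if }S\perp T.\tag{2.1}$$

By Pythagoras' theorem,

$$\|\hat s_S-s\|^2=d^2(s,S)+\varepsilon^2\|\xi_S\|^2.\tag{2.2}$$

### 2.2. The length of the noise in a subspace

The following bound is classical. A sharper form is Lemma 1 of Laurent and Massart (2000).

**Lemma 1.** *If $\dim S=D$ and $x\ge0$, then $\mathbb P\big[\|\xi_S\|>\sqrt D+x\big]\le e^{-x^2/2}$.*

*Proof.* We may assume that $D\ge1$. Let $v=1+x/\sqrt D$ and $\theta=1-1/v$. Then $\mathbb E\,e^{\theta\|\xi_S\|^2/2}=(1-\theta)^{-D/2}=v^{D/2}$. By Markov's inequality and $v\le e^{v-1}$,

$$\mathbb P\big[\|\xi_S\|^2>Dv^2\big]\le v^{D/2}e^{-Dv(v-1)/2}\le e^{-D(v-1)^2/2}=e^{-x^2/2}.\qquad\square$$

## 3. The risk of penalized projection estimators

### 3.1. The precise assumptions

Let $\{S_m\}_{m\in\mathcal M}$ be a nonempty, at most countable family of subspaces of $\mathbb S$, not necessarily distinct, with finite dimensions $D_m\ge0$. We write $\hat s_m$ for $\hat s_{S_m}$. We are given weights $L_m\ge0$, a constant $K>1$ and a penalty function such that

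$$\Sigma=\sum_{m:\,D_m>0}e^{-L_mD_m}<\infty\qquad\text{and}\qquad\operatorname{pen}(m)\ge K\varepsilon^2D_m\big(1+\sqrt{2L_m}\big)^2\ \text{ for all }m.\tag{3.1}$$

The *penalized projection estimator* is $\tilde s=\hat s_{\hat m}$, where $\hat m$ minimizes

$$\operatorname{crit}(m)=-\|\hat s_m\|^2+\operatorname{pen}(m).$$

*Remark.* If the model $\{0\}$ is listed infinitely many times, we assume that one of its copies has the smallest penalty among them. This convention is implicit in the original statement: with $S_m=\{0\}$ and $\operatorname{pen}(m)=1/m$ for all $m\ge1$, no minimizer exists. We use it only to prove existence.

### 3.2. The main result and its proof

The next statement is Theorem 2 of Birgé and Massart (2001), to which we add the sharper bound (3.2).

**Theorem 2.** *Under the above assumptions, $\tilde s$ exists and is unique with probability one. It satisfies*

$$\Big(\mathbb E\|\tilde s-s\|^2\Big)^{1/2}\le\frac{2K}{K-1}\Big[\inf_{m\in\mathcal M}\sqrt{d^2(s,S_m)+\operatorname{pen}(m)}+\varepsilon\sqrt{2\Sigma}\Big],\tag{3.2}$$

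*and consequently*

$$\mathbb E\|\tilde s-s\|^2\le\frac{4K(K+1)^2}{(K-1)^3}\Big[\inf_{m\in\mathcal M}\big\{d^2(s,S_m)+\operatorname{pen}(m)\big\}+(K+1)\varepsilon^2\Sigma\Big].\tag{3.3}$$

*Let moreover $\ell$ be nondecreasing on $\mathbb R^+$, with $\ell(0)=0$ and $\ell(x+y)\le A[\ell(x)+\ell(y)]$ for all $x,y\ge0$. Then, for constants $C_1,C_2$ depending only on $A$ and $K$,*

$$\mathbb E\,\ell\big(\|\tilde s-s\|^2\big)\le C_1\inf_{m\in\mathcal M}\big\{\ell\big(d^2(s,S_m)\big)+\ell(\operatorname{pen}(m))\big\}+C_2\Sigma\,\ell(\varepsilon^2).\tag{3.4}$$

*Proof.* Fix $m\in\mathcal M$. For each $k\in\mathcal M$, let $T_k$ be the orthogonal complement of $S_m$ in $S_m+S_k$, so that $\dim T_k\le D_k$. Set

$$B=\sqrt{d^2(s,S_m)+\operatorname{pen}(m)},\qquad p_k=\sqrt{\operatorname{pen}(k)/K},\qquad V=\sup_{k\in\mathcal M}\big(\|\xi_{T_k}\|-p_k/\varepsilon\big)_+.$$

Indices with $D_k=0$ contribute nothing to $V$, and $p_k/\varepsilon\ge\sqrt{D_k}+\sqrt{2L_kD_k}$ by (3.1). Lemma 1 therefore gives, for all $x\ge0$,

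$$\mathbb P[V>x]\le\sum_{k:\,D_k>0}e^{-(\sqrt{2L_kD_k}+x)^2/2}\le\Sigma e^{-x^2/2}.\tag{3.5}$$

In particular, $\mathbb EV^2\le2\Sigma$ and $V$ is almost surely finite.

*Comparing two models.* Let $k$ be any index with $\operatorname{crit}(k)\le\operatorname{crit}(m)$. Write $T=T_k$, $y=\hat s_m+\hat s_T$ and $r=\|y-\hat s_k\|$. By (2.1), $\hat s_k$ and $\hat s_m$ are orthogonal projections of $y$. Adding $\|y\|^2$ to both criteria thus gives

$$r^2+Kp_k^2\le\|\hat s_T\|^2+\operatorname{pen}(m).$$

Since $T\perp S_m$, we have $\|\Pi_Ts\|\le d(s,S_m)$, whence $\|\hat s_T\|\le d(s,S_m)+\varepsilon V+p_k$. As $d(s,S_m)\le B$, it follows that

$$\sqrt{r^2+Kp_k^2}\le B+\varepsilon V+p_k.\tag{3.6}$$

By the Cauchy–Schwarz inequality and $(K-1)^2+4K=(K+1)^2$, the left-hand side is at least $[(K-1)r+2Kp_k]/(K+1)$. Therefore

$$r+p_k\le\frac{K+1}{K-1}(B+\varepsilon V).\tag{3.7}$$

On the other hand, $y-s=(I-\Pi_T)(\hat s_m-s)+\varepsilon\xi_T$ has norm at most $\|\hat s_m-s\|+\varepsilon V+p_k$. The triangle inequality $\|\hat s_k-s\|\le r+\|y-s\|$ now yields

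$$\|\hat s_k-s\|\le\|\hat s_m-s\|+\varepsilon V+\frac{K+1}{K-1}(B+\varepsilon V).\tag{3.8}$$

*Existence and uniqueness.* By (3.7), the numbers $L_kD_k\le p_k^2/(2\varepsilon^2)$ are almost surely bounded over the indices $k$ with $\operatorname{crit}(k)\le\operatorname{crit}(m)$. Since $\Sigma<\infty$, only finitely many of these indices have $D_k>0$. On the copies of $\{0\}$, if any, the criterion equals the penalty and attains its minimum. Hence a minimizer $\hat m$ exists. Taking the first one in a fixed enumeration makes it measurable.

If $S_j\ne S_k$, then by (2.1) the difference $\operatorname{crit}(j)-\operatorname{crit}(k)$ is a nonconstant polynomial in $\hat s_{S_j+S_k}$. This vector has a density on $S_j+S_k$, so the difference is almost surely nonzero. As $\mathcal M$ is countable, all minimizers almost surely share the same model, and hence the same estimator.

*The quadratic risk.* By (2.2), $\mathbb E\|\hat s_m-s\|^2=d^2(s,S_m)+\varepsilon^2D_m\le B^2$. Taking $\mathbb L_2$-norms in (3.8) with $k=\hat m$, we get

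$$\Big(\mathbb E\|\tilde s-s\|^2\Big)^{1/2}\le c\big(B+\varepsilon\sqrt{2\Sigma}\big),\qquad c=1+\frac{K+1}{K-1}=\frac{2K}{K-1}.$$

This is (3.2), since $m$ is arbitrary. Then (3.3) follows from

$$\big(B+\varepsilon\sqrt{2\Sigma}\big)^2\le\frac{K+3}{K+1}\big[B^2+(K+1)\varepsilon^2\Sigma\big],$$

which is the Cauchy–Schwarz inequality, and from $K(K-1)(K+3)<(K+1)^3$.

*General losses.* We may assume that $A\ge1$, and we set $q=\log_2(2A)$. Iterating $\ell(2x)\le2^q\ell(x)$ and using monotonicity, we get $\ell(\lambda x)\le(1+2\lambda)^q\ell(x)$ for all $\lambda,x\ge0$.

Let $U=(\|\xi_{S_m}\|-\sqrt{D_m})_+$. Then $\|\xi_{S_m}\|\le\sqrt{D_m}(1+U)$, both sides being zero if $D_m=0$, so (2.2) gives $\|\hat s_m-s\|\le B(1+U)$. By (3.8), $\|\tilde s-s\|\le2c\max\{B(1+U),\varepsilon V\}$. Since $\ell(0)=0$, this implies

$$\ell\big(\|\tilde s-s\|^2\big)\le g(U)\,\ell(B^2)+g(V)\mathbf 1_{\{V>0\}}\,\ell(\varepsilon^2),\qquad g(x)=\big[1+8c^2(1+x)^2\big]^q.$$

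Set $C=g(0)+\int_0^\infty g'(x)e^{-x^2/2}\,dx$, which is finite and depends only on $A$ and $K$. Integrating the tail bounds of Lemma 1 and (3.5) gives $\mathbb E\,g(U)\le C$ and $\mathbb E\big[g(V)\mathbf 1_{\{V>0\}}\big]\le C\Sigma$. As $\ell(B^2)\le A\big[\ell(d^2(s,S_m))+\ell(\operatorname{pen}(m))\big]$, we obtain (3.4) with $C_1=AC$ and $C_2=C$. $\square$

Theorem 1 is the case $\mathbb S=\mathbb H=\mathbb R^n$, $Y(t)=\langle\boldsymbol Y,t\rangle$ of (3.2).

### 3.3. A few comments about the proof

#### 3.3.1. Where does the condition $K>1$ enter?

It can be read off (3.6), which implies $\sqrt K\,p_k\le B+\varepsilon V+p_k$. This bounds $p_k$, and then $r$, precisely when $K>1$. The Cauchy–Schwarz step leading to (3.7) serves only to obtain a good constant.

The resulting factor in the quadratic risk is of order $(K-1)^{-2}$ as $K$ tends to one, against $(K-1)^{-3}$ in (3.3). We do not claim that it is optimal. Smaller leading constants are obtained, with differently parametrized penalties and remainders, by Birgé and Massart (2007) and by Baraud, Giraud and Huet (2009).

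#### 3.3.2. The role of the Gaussian assumption

Inequalities (3.7) and (3.8) use only the linearity of $Z$. Suppose that $Z$ is linear and merely satisfies $\mathbb E\,e^{Z(t)}\le e^{\|t\|^2/2}$ for all $t\in\mathbb S$, as is the case for independent Rademacher errors. Then $\mathbb E\,Z(t)^2\le\|t\|^2$. Following Hsu, Kakade and Zhang (2012), let $G$ be a standard Gaussian vector in $S$, independent of $Z$. For $0\le\theta<1$,

$$\mathbb E\,e^{\theta\|\xi_S\|^2/2}=\mathbb E\,e^{\sqrt\theta\langle\xi_S,G\rangle}\le\mathbb E\,e^{\theta\|G\|^2/2}=(1-\theta)^{-(\dim S)/2},$$

so Lemma 1 still holds. Apart from uniqueness, Theorem 2 therefore remains true for such noise, with the same penalty and the same constants, for any measurable choice of the minimizer.
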